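# THE CONSISTENT KERNELS FOR REGRESSION WITHOUT A SMOOTHING FACTOR

Claude

*Autonomous unpublished manuscript*

**Abstract.** Consider the Nadaraya-Watson regression estimate in $\mathbb R^d$ with a fixed kernel and no smoothing factor. Devroye, Györfi and Krzyżak proved that the Hilbert kernel $1/\|u\|^d$ gives weak convergence whenever $X$ has a density and $Y$ is bounded, and they asked for all kernels with this property. We answer their question for arbitrary real Borel kernels, both for pointwise and for global convergence. The two classes of kernels are different. Global convergence in probability always comes with an exponential bound, whereas no kernel gives strong pointwise convergence. For nonnegative kernels, the global criterion consists of three elementary conditions on the integrals of $\min(K,t)$.

**Keywords and phrases.** Regression function estimation, Nadaraya-Watson estimate, Hilbert kernel, singular kernel, necessary and sufficient conditions, weak type inequality.

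**2020 Mathematics Subject Classifications:** Primary 62G08. Secondary 62G20, 42B25.

## 1. Introduction.

Suppose that the data $(X_1,Y_1),\ldots,(X_n,Y_n)$ are i.i.d. copies of a pair $(X,Y)$ in $\mathbb R^d\times\mathbb R$. Throughout, the word *pair* means that the law $\mu$ of $X$ has a density $f$ and that $Y$ is bounded. After scaling, $|Y|\le1$. Given a Borel function $K:\mathbb R^d\to\mathbb R$, the *kernel*, we estimate $m(x)=\mathbf E(Y|X=x)$ by

$$m_n(x)=\frac{\sum_{i=1}^nY_iK(x-X_i)}{\sum_{i=1}^nK(x-X_i)}\ ,$$

with $m_n(x)=0$ when the denominator vanishes. The kernel does not change with $n$, and its values on a null set play no role. The global error is

$$J_n=\int\min\left(2,|m_n(x)-m(x)|\right)\mu(dx)\ .$$

For $K\ge0$ this is the $L_1$ error. The cap matters only for signed kernels, for which $m_n$ may have poles. Call $K$ *consistent* if $J_n\to0$ in probability for every pair. Call it *pointwise consistent* if, for every pair, $m_n(x)\to m(x)$ in probability at $\mu$-almost all $x$. The second property implies the first, by dominated convergence.

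Nadaraya (1964) and Watson (1964) rescale the kernel by a smoothing factor that tends to zero. Devroye, Györfi and Krzyżak (1998) discovered that this is not necessary. Their theorem states that the Hilbert kernel $1/\|u\|^d$, one of the interpolation weights of Shepard (1968), is (i) pointwise consistent and (ii) consistent, and that (iii) there is a pair for which strong pointwise convergence fails. In their Section 8 they mention some modifications of this kernel, argue against bounded kernels, and pose the problem of characterizing all kernels that give consistency.

Later work concerns particular families. Devroye and Krzyżak (1999, 2002) studied density estimates based on the Hilbert kernel and on a product version of it. Mitra and Sire (2021) found the asymptotic pointwise risk of the Hilbert estimate under regularity conditions, and Wang and Scott (2022) carried (i) and (ii) over to Riemannian manifolds. Radhakrishnan, Belkin and Uhler (2022) met classifiers whose kernel is the Hilbert kernel times a bounded radial factor. Barzilai, Kornowski and Shamir (2025) analyzed the powers $\|u\|^{-\beta}$, $\beta\ne d$. For singular kernels with a smoothing factor, see Belkin, Rakhlin and Tsybakov (2019).

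In this note we solve the characterization problem, with no assumption on the sign, symmetry, monotonicity or smoothness of $K$. Write $\lambda$ for Lebesgue measure, $Q=[-1/2,1/2]^d$, and $\mathcal D$ for the infinitely differentiable functions with compact support. Fix any $\varphi_0\in\mathcal D$ with $\varphi_0(0)=1$, and set, for $t>0$,

$$K_t=\max(-t,\min(K,t))\ ,\qquad H_t=tI_{|K|>t}\ ,\qquad L(t)=\int K_t\varphi_0\ .$$

In the following conditions, limits are taken as $t\to\infty$, and it is understood that $L(t)\neq0$ for large $t$.

**(A)** $\int_{\|u\|\le R}H_t=o(|L(t)|)$ for every $R>0$.

**(B)** $\int K_t\varphi/L(t)\to\varphi(0)$ for every $\varphi\in\mathcal D$.

**(C)** There are constants $C,t_0$ such that for all $t\ge t_0$ and $g\in L_1(\mathbb R^d)$,
$$\lambda\{x\in Q:|K_t*g(x)|>|L(t)|\}\le C\|g\|_1\ .$$

**(C\*)** There are constants $C,t_0$ such that for all $g\in L_1(\mathbb R^d)$,
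$$\lambda\{x\in Q:Mg(x)>1\}\le C\|g\|_1\ ,\quad\text{where}\quad Mg=\sup_{t\ge t_0}\frac{\max(|K_t*g|,|H_t*g|)}{|L(t)|}\ .$$

If these conditions hold with some other function $\tilde L$ in place of $L$, then (B) gives $L\sim\tilde L$, and they hold with $L$ too. In particular, the choice of $\varphi_0$ is immaterial.

**THEOREM.** *Let $K:\mathbb R^d\to\mathbb R$ be any Borel function.*

*(i) $K$ is pointwise consistent if and only if (A), (B) and (C\*) hold.*

*(ii) $K$ is consistent if and only if (A), (B) and (C) hold. In that case, for every pair and every $\epsilon>0$ there is a $c>0$ such that $\mathbf P\{J_n>\epsilon\}\le e^{-cn}$ for all large $n$. Hence $J_n\to0$ almost surely.*

*(iii) Let $K$ be pointwise consistent. For every pair and $\mu$-almost every $x$, with probability one, each point of the support of the conditional law of $Y$ given $X=x$ is a limit point of $m_n(x)$. Consequently, no kernel gives almost sure convergence at $\mu$-almost all $x$ for every pair.*

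For nonnegative kernels, part (ii) takes an elementary form.

**COROLLARY 1.** *Let $K\ge0$ and $\Lambda(t)=\int_{\|u\|\le1}\min(K,t)$. Then $K$ is consistent if and only if*

*(a) $\Lambda(t)>0$ and $\Lambda(2t)/\Lambda(t)\to1$;*

*(b) $\int_{r<\|u\|\le R}\min(K,t)=o(\Lambda(t))$ for all $0<r<R<\infty$;*

*(c) $\sup_z\int_{\|u-z\|\le1}\min(K,t)=O(\Lambda(t))$.*

Sections 5 and 6 apply these results to monotone radial kernels, to homogeneous kernels, and to the product kernel $1/|u_1\cdots u_d|$, which turns out to be pointwise consistent. Section 7 exhibits a consistent kernel that is not pointwise consistent. Section 8 shows that for signed kernels, (C) cannot be replaced by a size condition like (c).

Several ingredients are classical. Condition (A) is a form of the relative stability condition for i.i.d. sums (Rogozin, 1976), familiar from the theory of randomly weighted averages (Breiman, 1965; Mason and Zinn, 2005). The passage from convergence to a weak type inequality follows Stein (1961). For estimates with a smoothing factor, the equivalence of weak and exponential convergence is due to Devroye and Krzyżak (1989). The main new step is in Section 3: the ratio $m_n$ cannot be consistent unless its denominator, divided by constants that depend on neither $x$ nor $f$, is a consistent density estimate.

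## 2. Proof of parts (i) and (ii) of the Theorem: sufficiency.

Assume (A) and (B). For $s<t$,

$$|K_t-K_s|\le(t-s)I_{|K|>s}\ .\tag{1}$$

Thus $L$ is Lipschitz, and $t|L'(t)|\le\int H_t|\varphi_0|=o(|L(t)|)$ at its points of differentiability. Replacing $K$ by $-K$ changes neither $m_n$ nor the conditions, so we take $L(t)>0$ for large $t$. Since $tL'(t)/L(t)\to0$, the function $L$ is slowly varying, and both $t/L(t)$ and $\sqrt t\,L(t)$ eventually increase strictly to $\infty$. For large real $s$, we may therefore define $t_s\uparrow\infty$ by

$$t_s=sL(t_s)\ .$$

The monotonicity of $\sqrt t\,L(t)$ gives $\int_{t'}^tL\le2tL(t)$ for some fixed $t'$ and all $t>t'$. As $K_t^2=2\int_0^tH_s\,ds$, it follows that for every finite measure $\nu$,

$$\int H_t\,d\nu=o(L(t))\quad\text{implies}\quad\int K_t^2\,d\nu=o(tL(t))\ .\tag{2}$$

Write $m_n=T_n/f_n$, where

$$T_n(x)=\frac1{t_n}\sum_{i=1}^nY_iK(x-X_i)\ ,\qquad f_n(x)=\frac1{t_n}\sum_{i=1}^nK(x-X_i)\ .$$

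Note that $f_n$ is the $T_n$ of the pair $(X,1)$. Let $t=t_n$, so that $n/t=1/L(t)$. The probability that $|K(x-X_i)|>t$ for some $i\le n$ is at most $H_t*f(x)/L(t)$. Off this event, $K$ may be replaced by $K_t$, and Chebyshev's inequality yields

$$\mathbf P\left\{\left|T_n(x)-\frac{K_t*(mf)(x)}{L(t)}\right|>\epsilon\right\}\le\frac{H_t*f(x)}{L(t)}+\frac{K_t^2*f(x)}{\epsilon^2\,tL(t)}\ .\tag{3}$$

**Part (i).** Assume (C\*). By (A) and (B),

$$\frac{K_t*g}{L(t)}\to g\qquad\text{and}\qquad\frac{H_t*g}{L(t)}\to0\tag{4}$$

everywhere when $g\in\mathcal D$. For $g\in L_1$ and $\varphi\in\mathcal D$, the upper limit of each of the two errors in (4) is thus at most $M(g-\varphi)+|g-\varphi|$. Letting $\|g-\varphi\|_1\to0$, we see that (4) holds almost everywhere on $Q$, and by translation on $\mathbb R^d$. Now (2), (3) and (4) show that $T_n(x)\to m(x)f(x)$ and $f_n(x)\to f(x)$ in probability at almost all $x$. So $K$ is pointwise consistent. $\square$

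**Part (ii).** Assume (C), and let $D$ be a bounded Borel set. Covering $D$ by translates of $Q$, we obtain (C) on $D$ with some constant $C_D$. The density argument above then gives $K_t*g/L(t)\to g$ in measure on $D$ for every $g\in L_1$.

Next apply (C) to $\sum_ic_i\delta^{-d}I_{z_i+\delta Q}$ and let $\delta\downarrow0$. By the Lebesgue differentiation theorem and Fatou's lemma, for $t\ge t_0$ and any finitely many points $z_i$ and numbers $c_i$,

$$\lambda\left\{x\in D:\Big|\sum_ic_iK_t(x-z_i)\Big|>L(t)\right\}\le C_D\sum_i|c_i|\ .\tag{5}$$

A single point with coefficient $2L(t)/t$ gives, for every $z$,

$$\lambda\{x\in D:|K(x-z)|>t\}\le2C_DL(t)/t\ .\tag{6}$$

Hence $\int_DH_t(x-z)\,dx/L(t)$ is at most $2C_D$. By (A), it tends to zero for each $z$. Dominated convergence gives $\int_DH_t*f=o(L(t))$, and then (2) gives $\int_DK_t^2*f=o(tL(t))$. Integrating (3) over $D$, we conclude that for every $\epsilon>0$,

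$$\mathbf E\,\lambda\{x\in D:|T_n-mf|>\epsilon\}\to0\ .$$

For large $n$, the set of samples with $\lambda\{x\in D:|T_n-mf|>\epsilon\}\le\epsilon$ therefore contains a compact set $G$ of probability at least $1/2$. Suppose that a sample differs from a member of $G$ in $k\le\eta n$ observations. The two functions $T_n$ then differ by $t_n^{-1}\sum_{i=1}^{2k}y_iK(x-z_i)$, for some points $z_i$ and numbers $|y_i|\le1$. By (6), we may replace $K$ by $K_{t_n}$ in this sum outside a subset of $D$ of measure at most $4kC_D/n$. By (5) with $c_i=y_i/(\epsilon n)$, the resulting function exceeds $\epsilon$ in absolute value on a subset of $D$ of measure at most $2kC_D/(\epsilon n)$. Choose $\eta>0$ with $\eta C_D(4+2/\epsilon)\le\epsilon$. By Lemma 1 below, for large $n$,

$$\mathbf P\big\{\lambda\{x\in D:|T_n-mf|>2\epsilon\}>2\epsilon\big\}\le e^{-\eta^2n}\ .\tag{7}$$

The same bound holds for $f_n-f$.

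Given $\delta\in(0,1)$, take $a\ge1$ so large that $D=\{x:\|x\|\le a,\ 1/a\le f(x)\le a\}$ has $\mu(D)\ge1-\delta$. Put $\epsilon=\delta/(4a)$. If $x\in D$ and both $|T_n-mf|$ and $|f_n-f|$ are at most $2\epsilon$ at $x$, then $f_n\ge1/(2a)$ and

$$|m_n-m|=|T_n-mf_n|/f_n\le8a\epsilon=2\delta$$

at $x$. By (7), with probability at least $1-2e^{-\eta^2n}$, the other points of $D$ have $\mu$-measure at most $4a\epsilon=\delta$. On that event, $J_n\le6\delta$. $\square$

**LEMMA 1.** *Let $G$ be a compact set of samples of size $n$ having probability at least $1/2$. Let $Z$ be the least number of observations in which the random sample differs from a member of $G$. For $\eta>0$ and $n\ge n_0(\eta)$, $\mathbf P\{Z>\eta n\}\le e^{-\eta^2n}$.*

PROOF. Changing one observation changes $Z$ by at most one. The inequality of McDiarmid (1989) therefore bounds both $\mathbf P\{Z-\mathbf EZ\ge r\}$ and $\mathbf P\{\mathbf EZ-Z\ge r\}$ by $e^{-2r^2/n}$. Since $\mathbf P\{Z=0\}\ge1/2$, the second bound gives $\mathbf EZ\le\sqrt n$. Now use the first. $\square$

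## 3. Proof of parts (i) and (ii) of the Theorem: necessity.

Let $K$ be consistent. For integrable $g\ge0$ and $j=1,2,\ldots$, put

$$S_j^g(x)=\sum_yK(x-y)\ ,$$

where $y$ runs over a Poisson process on $\mathbb R^d$ with intensity $2^jg$. Processes appearing together are independent. Let $U$ be uniform on $Q$ and independent of all of them.

**Step 1: ratios.** Let $g,h\ge0$ be integrable, with $h=1$ on $Q$. Give the label $1/2$ to the points of the process for $g$, and the label $1$ to those of the process for $h$. The union is a sample of Poisson size $N$ from a fixed pair, whose density is proportional to $g+h$ and whose regression function satisfies $2m-1=h/(g+h)$. Whenever $m_N(x)>1/2$, the denominator of $m_N(x)$ is nonzero, and

$$\frac{S_j^g(x)}{S_j^h(x)}=\frac1{2m_N(x)-1}-1\ .$$

As $j\to\infty$, $N\to\infty$ in probability. The density of the pair is bounded away from zero on $Q$, so $m_N(U)\to m(U)>1/2$ in probability. Therefore

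$$S_j^g(U)/S_j^h(U)\to g(U)\quad\text{in probability}\ ,\tag{8}$$

where a ratio with denominator zero is read as $\infty$. If $K$ is pointwise consistent, the same argument gives (8) with $U$ replaced by $x$, for almost all $x\in Q$.

**Step 2: one normalization for all points and intensities.** Take $h=I_Q$. Let $\bar S_j^h$ be an independent copy of $S_j^h$, and define

$$\Delta_j(x,x')=\mathbf E\min\left(1,\left|\bar S_j^h(x')/S_j^h(x)-1\right|\right)\ .$$

If $g=h(\cdot-v)$, then $S_j^g(x)$ is distributed as $S_j^h(x-v)$, and $g=1$ on $Q+v$. By (8), $\int_{Q\cap(Q+v)}\Delta_j(x,x-v)\,dx\to0$ for every $v$. Integration over $v\in2Q$ gives $\int_Q\int_Q\Delta_j\to0$.

In other words, if $V_j,V_j'$ are independent copies of $S_j^h(U)$, then $\mathbf E\min(1,|V_j'/V_j-1|)\to0$. Condition on $V_j$, and pick a value $b_j$ of $V_j$ at which the conditional expectation does not exceed the unconditional one. Then $b_j\ne0$ for large $j$, and $S_j^h(U)/b_j\to1$ in probability. Multiplying by (8), we obtain, for every integrable $g\ge0$,

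$$S_j^g(U)/b_j\to g(U)\quad\text{in probability}\ .\tag{9}$$

Since $S_{j+1}^h$ is distributed as $S_j^{2h}$, (9) forces $b_{j+1}/b_j\to2$. After changing the sign of $K$ if necessary, $b_j$ is eventually positive and increases to $\infty$. For large $j$, define

$$\tilde L(t)=2^{-j}b_j\ ,\qquad b_j\le t<b_{j+1}\ .$$

It suffices to verify the conditions with $\tilde L$ in place of $L$.

**Step 3: conditions (A) and (C).** Apply Lemma 2 below to the image of the measure $2^jg(y)\,dy$ under $y\mapsto K(x-y)/b_j$. It shows that, for fixed $x$ and along any subsequence, $S_j^g(x)/b_j\to g(x)$ in probability if and only if

$$\frac{K_{b_j}*g(x)}{\tilde L(b_j)}\to g(x)\qquad\text{and}\qquad\frac{K_{b_j}^2*g(x)}{b_j\tilde L(b_j)}\to0\ .\tag{10}$$

By (9), every subsequence has a further subsequence along which (10) holds at almost all $x\in Q$. Hence (10) holds in measure on $Q$. For $b=b_j\le t\le3b$, we have $H_b\le K_b^2/b$, $H_t\le3H_b$ and $|K_t-K_b|\le2H_b$. Thus

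$$\frac{K_t*g}{\tilde L(t)}\to g\qquad\text{and}\qquad\frac{H_t*g}{\tilde L(t)}\to0\tag{11}$$

in measure on $Q$. By linearity, this is true for all $g\in L_1$.

If $g$ is the indicator of $\{\|y\|\le R+\sqrt d\}$, then $H_t*g\ge\int_{\|u\|\le R}H_t$ throughout $Q$. This proves (A). If (C) were false, there would be numbers $r_j\to\infty$ such that the inequality in (C), with $t=r_j$ and $C=j$, fails for some $g$. By (11), this contradicts Lemma 3 below, applied to the one-element families $\mathcal F_j=\{K_{r_j}/\tilde L(r_j)\}$.

**Step 4: condition (B).** For smooth $g$, we upgrade (11) to convergence at the origin, using Bernstein's inequality for band-limited functions. Let $\rho$ be a real Schwartz function whose Fourier transform is $1$ on $\{\|\xi\|\le1\}$ and $0$ outside $\{\|\xi\|\le2\}$. Put $\rho_R(u)=R^d\rho(Ru)$. The positive constants $c_1,c_2,c_3$ below depend only on $\rho$, $d$ and $C$.

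Let $\psi$ be a real Schwartz function whose Fourier transform vanishes outside $\{\|\xi\|\le R\}$, where $R\ge1$. For $t\ge t_0$, the function $w=K_t*\psi/\tilde L(t)$ is bounded and equals $w*\rho_R$. Hence $\|\nabla w\|_\infty\le c_1R\|w\|_\infty$. Unless $w\equiv0$, it follows that $|w|>\|w\|_\infty/2$ on some cube of side $c_2/R\le1$. Condition (C), applied to a translate of $2\psi/\|w\|_\infty$, gives $(c_2/R)^d\le2C\|\psi\|_1/\|w\|_\infty$. Therefore

$$\|\nabla w\|_\infty\le c_3R^{d+1}\|\psi\|_1\ .\tag{12}$$

Any $\varphi\in\mathcal D$ is the sum in $L_1$ of $\psi_0=\varphi*\rho_1$ and the functions $\psi_k=\varphi*(\rho_{2^k}-\rho_{2^{k-1}})$, $k\ge1$. For $\psi_k$ we may take $R=2^{k+1}$. All moments of $\rho_1-\rho_{1/2}$ vanish, so Taylor's formula gives $\|\psi_k\|_1=O(2^{-k(d+2)})$. Summing (12), we see that the functions $K_t*\varphi/\tilde L(t)$, $t\ge t_0$, have a common Lipschitz constant. They converge to $\varphi$ in measure on $Q$, and hence at the origin. This is (B) for the test function $\varphi(-u)$, and part (ii) is proved.

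**Step 5: condition (C\*).** Now let $K$ be pointwise consistent. Choose $h\in\mathcal D$ with $h\ge0$ and $h=1$ on $Q$. By (A), (B) and (2), the relations (10) hold for $h$ at every $x\in Q$. Thus $S_j^h(x)/b_j\to1$ in probability at every such $x$. The pointwise form of (8) then gives $S_j^g(x)/b_j\to g(x)$ in probability at almost all $x\in Q$, for every integrable $g\ge0$.

Consequently (10), and with it (11), holds almost everywhere on $Q$. So $Mg<\infty$ almost everywhere on $Q$ for all $g\in L_1$. Apply Lemma 3 to

$$\mathcal F_j=\{K_t/\tilde L(t),\ H_t/\tilde L(t):\ t_0\le t\le t_0+j\}$$

and let $j\to\infty$. This gives (C\*), and part (i) is proved. $\square$

The first lemma used above is a case of the classical degenerate convergence criterion.

**LEMMA 2.** *Let $Z_j$ be compound Poisson with finite Lévy measure $\nu_j$, and let $\tau(u)=\max(-1,\min(u,1))$. Then $Z_j\to a$ in probability if and only if $\int\tau\,d\nu_j\to a$ and $\int\tau^2\,d\nu_j\to0$.*

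PROOF. The characteristic function of $Z_j$ is $e^{\chi_j(\theta)}$, where $\chi_j(\theta)=\int(e^{i\theta u}-1)\nu_j(du)$ is continuous and vanishes at zero. So $Z_j\to a$ in probability if and only if $\chi_j(\theta)\to ia\theta$ locally uniformly. For some $c>0$ and a locally bounded function $c(\theta)$, we have

$$-\int_0^1\operatorname{Re}\chi_j=\int\left(1-\frac{\sin u}u\right)\nu_j(du)\ge c\int\tau^2d\nu_j\ ,\qquad\left|\chi_j(\theta)-i\theta\int\tau\,d\nu_j\right|\le c(\theta)\int\tau^2d\nu_j\ .$$

Both implications follow. $\square$

The second is a local version of the principle of Stein (1961), and the proof is his randomization argument.

**LEMMA 3.** *For each $j$, let $\mathcal F_j$ be a uniformly bounded family of Borel functions on $\mathbb R^d$, and put $M_jg=\sup_{\kappa\in\mathcal F_j}|\kappa*g|$. Suppose that for every $g\in L_1$,*
$$\lim_{N\to\infty}\sup_j\lambda\{x\in Q:M_jg>N\}=0\ .$$
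*Then there is a constant $C$ such that $\lambda\{x\in Q:M_jg>1\}\le C\|g\|_1$ for all $j$ and $g$.*

PROOF. Each $M_jg$ is lower semicontinuous, and each $M_j$ is sublinear and continuous from $L_1$ to the supremum norm. Let $p=(1-\exp(-2^{-d}))/2$. The sets

$$\{g:\lambda\{x\in Q:M_jg>N\}\le p/3\text{ for all }j\}\ ,\qquad N=1,2,\ldots,$$

are closed and cover $L_1$. By Baire's theorem, one of them contains a ball. Taking differences and rescaling, we find $\delta>0$ such that

$$\|g\|_1\le\delta\quad\text{implies}\quad\lambda\{x\in Q:M_jg>1\}<p\ \text{ for all }j\ .\tag{13}$$

Fix $j$ and $g$ such that $E=\{x\in Q:M_jg>1\}$ has positive measure, and let $k=\lceil1/\lambda(E)\rceil\le2/\lambda(E)$. Put $G=\sum_{i=1}^k\sigma_ig(\cdot-v_i)$, where the $\sigma_i$ are random signs, the $v_i$ are uniform on $2Q$, and all are independent. For $x\in Q$, the probability that $x-v_i\in E$ for some $i$ is $1-(1-2^{-d}\lambda(E))^k\ge2p$. In that event, $|\kappa*g(x-v_i)|>1$ for some $\kappa\in\mathcal F_j$. Whatever the other signs are, at least one value of $\sigma_i$ then gives $|\kappa*G(x)|>1$. Thus $\mathbf P\{M_jG(x)>1\}\ge p$.

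By Fubini's theorem, some realization has $\lambda\{x\in Q:M_jG>1\}\ge p$. By (13), $\delta<\|G\|_1\le2\|g\|_1/\lambda(E)$. So $C=2/\delta$ will do. $\square$

## 4. Proof of part (iii) of the Theorem.

By part (i), everything in Section 2 is available, including (4) almost everywhere. For a bounded open interval $B$ with rational endpoints, put $g_B(x)=f(x)\mathbf P\{Y\in B|X=x\}$. Fix $x$ with $f(x)>0$ such that $T_n(x)\to m(x)f(x)$ and $f_n(x)\to f(x)$ in probability, and such that the conclusion of Lemma 5 below holds for every $g_B$ with $g_B(x)>0$. Only a $\mu$-null set is excluded.

Let $g_B(x)>0$, and let $\gamma>3f(x)$ be an integer. Define the events

$$A_n=[\,|K(x-X_{n+1})|>\gamma t_n,\ Y_{n+1}\in B\,]\ ,\qquad G_n=[\,|T_n(x)|+|f_n(x)|\le3f(x)\,]\ .$$

Then $\mathbf P\{G_n\}\to1$. The $A_n$ are independent, and $\sum\mathbf P\{A_n\}=\infty$ by Lemma 5.

The event that $n$ is the last index in $[N,N']$ for which $A_n$ occurs depends only on the observations after the $n$-th. It is thus independent of $G_n$. Summing over $n$, as in the Feller-Chung lemma, we get

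$$\mathbf P\left\{\bigcup_{n=N}^{N'}(A_n\cap G_n)\right\}\ge\inf_{n\ge N}\mathbf P\{G_n\}\cdot\mathbf P\left\{\bigcup_{n=N}^{N'}A_n\right\}\ .$$

Letting $N'\to\infty$ and then $N\to\infty$ shows that almost surely $A_n\cap G_n$ occurs infinitely often. On $A_n\cap G_n$,

$$|m_{n+1}(x)-Y_{n+1}|=\left|\frac{T_n(x)-Y_{n+1}f_n(x)}{f_n(x)+K(x-X_{n+1})/t_n}\right|\le\frac{3f(x)}{\gamma-3f(x)}\ .$$

Since $\gamma$ is arbitrary, $m_n(x)$ almost surely has a limit point in the closure of $B$. This holds simultaneously for all rational intervals $B$ of positive conditional probability, and the set of limit points is closed. The first assertion follows.

For the second, a kernel giving almost sure convergence for every pair would be pointwise consistent. Any pair with $Y$ nondegenerate and independent of $X$ would then contradict the first assertion. $\square$

**LEMMA 4.** *A consistent kernel is not integrable on any neighborhood of the origin. Moreover, for integrable $g\ge0$, $|K|*g=\infty$ almost everywhere on $\{g>0\}$.*

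PROOF. Choose $s>0$ and a bounded set $D$ with $\beta=\lambda\{x\in D:|K(x)|>s\}>0$. For large $t$, (5) with a single coefficient $L(t)/s$ gives $L(t)\ge s\beta/C_D$. By (B), $\int|K|\varphi\ge s\beta/C_D$ whenever $\varphi\in\mathcal D$ and $0\le\varphi\le\varphi(0)=1$. The support of $\varphi$ can be arbitrarily small, so the first claim follows.

If the second failed, there would be $\delta>0$ and a set $E$ with $0<\lambda(E)<\infty$ on which $g\ge\delta$ and $|K|*g\le1/\delta$. Then

$$\int|K(u)|\,\lambda(E\cap(E+u))\,du=\int_E\int_E|K(x-y)|\,dy\,dx\le\lambda(E)/\delta^2\ .$$

As $\lambda(E\cap(E+u))\to\lambda(E)$ when $u\to0$, this contradicts the first claim. $\square$

**LEMMA 5.** *Let $K$ be pointwise consistent, let $g\ge0$ be integrable, and put $q(t)=\int I_{|K(x-y)|>t}\,g(y)\,dy$. For almost all $x$ with $g(x)>0$, we have $\sum_nq(\gamma t_n)=\infty$ for all $\gamma>0$.*

PROOF. By (4) and Lemma 4, we may assume that $a(t)=K_t*g(x)\sim g(x)L(t)$ and that $\int_0^\infty q=|K|*g(x)=\infty$. By (1), $a$ is Lipschitz and $|a'|\le q$ almost everywhere. If $\int^\infty q/L$ were finite, $\log a(t)$ would have a finite limit. Then $L$ would be bounded, and so $\int^\infty q$ would be finite. Hence $\int^\infty q/L=\infty$.

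The function $q(\gamma t_s)$ is nonincreasing in $s$, so it is enough that its integral diverge. Substitute $s=t/L(t)$, and note that $ds/dt\sim1/L(t)\sim1/L(\gamma t)$. $\square$

## 5. Nonnegative kernels.

PROOF OF COROLLARY 1. Assume (B). Squeezing the indicator of a ball between nonnegative test functions gives $\int_{\|u\|\le r}K_t\sim L(t)$ for every $r>0$. Thus $\Lambda>0$, $\Lambda\sim L$, and (b) holds. Conversely, $\Lambda>0$ and (b) imply $\int K_t\varphi/\Lambda(t)\to\varphi(0)$ for all $\varphi\in\mathcal D$, which is (B). Assume these equivalent conditions from now on.

Since $H_t\le K_t$, (b) shows that (A) need only be checked for $R=1$. The inequalities $H_{2t}/2\le K_{2t}-K_t\le H_t$ then make (A) equivalent to (a).

Under (c), $\int_Q|K_t*g|\le c\,\Lambda(t)\|g\|_1$ for a constant $c$ and large $t$, and Markov's inequality gives (C). Conversely, assume (C). Let $g$ be $\delta$ times the indicator of the ball of radius $1+\sqrt d$ about $-z$, with $\delta>0$ so small that $C\|g\|_1<1$. Throughout $Q$ we have $K_t*g\ge\delta\int_{\|u-z\|\le1}K_t$. So the last quantity is at most $L(t)$ for $t\ge t_0$, which is (c). $\square$

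Note that for $K\ge0$, the term with $H_t$ in (C\*) is redundant, because $|H_t*g|\le K_t*|g|$.

**COROLLARY 2.** *Let $K(u)=\kappa(\|u\|)$, with $\kappa:(0,\infty)\to[0,\infty)$ nonincreasing, and put $V(r)=\int_{r<\|u\|\le1}K$. Then consistency and pointwise consistency are both equivalent to*
$$V(r)\to\infty\qquad\text{and}\qquad r^d\kappa(r)/V(r)\to0\qquad\text{as }r\downarrow0\ .$$

PROOF. Let $v$ be the volume of the unit ball. If $K$ is consistent, Lemma 4 gives $V(r)\to\infty$, and so $\kappa(r)\to\infty$. For $t=\kappa(r)$ with $r<1$,

$$\Lambda(t)=vr^d\kappa(r)+V(r)\ ,\qquad\Lambda(t)-\Lambda(t/2)\ge vr^d\kappa(r)/2\ .$$

Thus (a) gives the second limit.

Conversely, assume both limits. Then $\Lambda(t)\to\infty$, and $K$ is bounded outside every neighborhood of the origin. So (b), and hence (B), holds. The set $\{K>t\}$ is a ball of radius $r_t\to0$, and $tr^d\le r^d\kappa(r)$ for $r<r_t$. Letting $r\uparrow r_t$ gives $\int H_t=vtr_t^d=o(V(r_t))$. As $V(r_t)\le\Lambda(t)$, (A) holds.

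Finally, let $g^*$ be the Hardy-Littlewood maximal function of $g$. The restriction of $K_t$ to the unit ball is a mixture of indicators of centered balls, so $K_t*|g|\le\Lambda(t)g^*+\kappa(1)\|g\|_1$. Since $\lambda\{g^*>1\}\le5^d\|g\|_1$ (Stein, 1970, Chapter I) and $\lambda(Q)=1$, (C\*) follows. $\square$

For example, by Corollary 2 and Lemma 4, the kernel $\|u\|^{-d}\log^\beta(e+1/\|u\|)$ is consistent, in either sense, exactly when $\beta\ge-1$. The case $\beta=0$ recovers parts (i) and (ii) of the theorem of Devroye, Györfi and Krzyżak.

We turn to homogeneous kernels, for which a smoothing factor would cancel from the estimate.

**COROLLARY 3.** *Let $K\ge0$ satisfy $K(hu)=h^{-\alpha}K(u)$ for $h>0$ and $u\ne0$. Then $K$ is consistent if and only if $\alpha=d$ and (a) holds. In particular, $\Omega(u/\|u\|)/\|u\|^d$ is consistent for every $\Omega\ge0$ with a finite positive integral over the unit sphere.*

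PROOF. By scaling, $\int_{\|u\|\le r}K_t=r^{d-\alpha}\Lambda(r^\alpha t)$. Under (a), the monotone function $\Lambda$ is slowly varying, so (b) holds if and only if $\alpha=d$.

It remains to see that (c) is then automatic. For $\|z\|\le2$, the integral in (c) is at most $\Lambda(3^dt)$. For $\|z\|=R>2$, since $\Lambda(t)/t$ is nonincreasing, it is at most

$$\Lambda((R+1)^dt)-\Lambda((R-1)^dt)\le\left[\left(\frac{R+1}{R-1}\right)^d-1\right]\Lambda(R^dt)\ .$$

The bracket is $O(1/R)$. For all large $t$ we have $\Lambda(2t)\le2^{1/d}\Lambda(t)$, and hence $\Lambda(R^dt)\le2R\Lambda(t)$ for all $R>2$. This proves (c).

In the special case, $\int H_t$ is a finite constant and $\Lambda(t)\to\infty$. As $0\le\Lambda(2t)-\Lambda(t)\le\int H_t$, (a) holds. $\square$

## 6. The product kernel.

The kernel $1/|u_1\cdots u_d|$ was proposed for density estimation by Devroye and Krzyżak (2002). Its regression estimate does not depend on the units in which the individual coordinates are measured. Pointwise convergence involves averages over rectangles of all shapes. For $d\ge2$, these converge almost everywhere when $f\log^{d-1}(1+f)$ is integrable (Jessen, Marcinkiewicz and Zygmund, 1935), but not for every density (Saks, 1934). Nevertheless, no condition on $f$ is needed here.

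**COROLLARY 4.** *The kernel $K(u)=1/|u_1\cdots u_d|$ is pointwise consistent.*

PROOF. For $s\ge1$, $\lambda\{u\in[-1,1]^d:K>s\}=2^ds^{-1}\sum_{k=0}^{d-1}\log^ks/k!$. Hence $\int_{[-1,1]^d}K_t\sim2^d\log^dt/d!$. This integral lies between $\Lambda(t)$ and $\Lambda(d^{d/2}t)$, so $\Lambda(t)\sim2^d\log^dt/d!$. By Corollary 3, $K$ is consistent, and only (C\*) remains.

For $t\ge2$, $K_t$ is bounded by the periodic function $W(u)=\prod_j\min(t,1/\operatorname{dist}(u_j,\mathbb Z))$. So, on $Q$,

$$K_t*|g|\le(WI_Q)*\bar g\ ,\qquad\bar g=I_{2Q}\sum_{k\in\mathbb Z^d}|g(\cdot-k)|\ ,\qquad\|\bar g\|_1=2^d\|g\|_1\ .$$

For a vector $a$ of $d$ positive integers, and for $N\ge1$, define

$$\Psi_a(u)=\prod_{j=1}^d2^{a_j}\left(2-2^{a_j}|u_j|\right)_+\ ,\qquad\Phi_N=N^{-d}\sum_{\max a\le N}\Psi_a\ .$$

Let $N=\lceil\log_2t\rceil$. For $|v|\le1/2$ we have $\min(t,1/|v|)\le2\sum_{i=1}^N2^i(2-2^i|v|)_+$, and therefore $WI_Q\le2^dN^d\Phi_N$. Since $L(t)$ is of order $N^d$, it suffices to verify the hypotheses of Lemma 6 below.

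The norms $\|\Phi_N\|_1$ are all equal. Moreover,

$$\sup_N|\Phi_N(x-y)-\Phi_N(x)|\le\sum_a(\max a)^{-d}\,|\Psi_a(x-y)-\Psi_a(x)|\ .$$

Define $p$ by $\|y\|=2\sqrt d\,2^{-p}$. The function $\Psi_a$ vanishes outside the ball of radius $2\sqrt d\,2^{-\min a}$. On $\{\|x\|>2\|y\|\}$, therefore, only terms with $\min a<p$ contribute, and we may assume $p>1$. Since $\|\nabla\Psi_a\|_1=O(2^{\max a})$, there is a constant $c$, depending only on $d$, with

$$\|\Psi_a(\cdot-y)-\Psi_a\|_1\le c\min(1,2^{\max a-p})\ .$$

The number of vectors with $\max a=k$ and $\min a<p$ is at most $dk^{d-1}$ if $k<p$, and at most $d^2pk^{d-2}$ if $k\ge p$. So the integral in Lemma 6 is at most

$$cd\sum_{1\le k<p}\frac{2^{k-p}}k+cd^2p\sum_{k\ge p}\frac1{k^2}\le2cd+2cd^2\ .\qquad\square$$

**LEMMA 6** (Zó, 1976). *Suppose that $\sup_N\|\Phi_N\|_1<\infty$ and*
$$\sup_{y\ne0}\int_{\|x\|>2\|y\|}\sup_N|\Phi_N(x-y)-\Phi_N(x)|\,dx<\infty\ .$$
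*Then there is a constant $C$ such that $\lambda\{\sup_N|\Phi_N*g|>1\}\le C\|g\|_1$ for all $g\in L_1$.*

## 7. Consistency without pointwise consistency.

The two classes in the Theorem are different, even for nonnegative kernels on the line. The example is obtained by cutting the function $1/v$ into pieces and translating them.

For each integer $q\ge3$, divide $(2^{-q},2^{1-q}]$ into $2^q$ intervals of length $4^{-q}$. List all these disjoint intervals, in order of increasing $q$, as $B_j=(a_j,a_j+l_j]$, $j\ge1$. Choose an increasing sequence $s_j\ge1/l_j$ with $\log s_{j+1}/\log s_j\to\infty$. Set

$$K(a_j+v)=1/v\qquad\text{for }1/s_{j+1}<v\le1/s_j\ ,$$

and $K=0$ elsewhere. Then $\Lambda(t)=1+\log(t/s_1)$ and $\int H_t=1$ for $t\ge s_1$. The kernel has compact support and is bounded outside every neighborhood of zero. By Corollary 1, it is consistent.

Let $E_q$ be the set of points within distance $4^{-q}$ of $2^{-q}\mathbb Z$, and let $E=[0,1]\cap\bigcup_{q\ge3}E_q$. Then $\lambda(E)\le1/2$. Take $X$ uniform on $[0,1]$ and $Y=I_E(X)$, and fix $x\in(0,1)\setminus E$, so that $m(x)=0$. For each $q$, the interval $x-(2^{-q},2^{1-q}]$ contains a point of $2^{-q}\mathbb Z$. Hence $x-B_j\subseteq E$ for infinitely many $j$.

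For such $j$, let $n$ be the first integer with $t_n\ge s_{j+1}$. Since $t_n/t_{n-1}\to1$,

$$\Lambda(t_n)\ge K_{t_n}*I_E(x)\ge\log(s_{j+1}/s_j)\sim\Lambda(t_n)\ .$$

By (2) and (3), $T_n(x)\to1$ in probability along these $n$, and likewise $f_n(x)\to1$. So at least half of the points of $[0,1]$ have $m(x)=0$ while $m_n(x)\to1$ in probability along a subsequence. Yet $J_n\to0$ almost surely.

## 8. Signed kernels.

The kernel $1/u$ of the Hilbert transform on the line is not consistent: it is odd, so (B) fails for even $\varphi$. A perturbation of lower order at the origin repairs it. Put

$$K(u)=\frac1u+P(u)\ ,\qquad P(u)=\frac1{|u|\sqrt{\log(e+1/|u|)}}\ .$$

By Corollary 2, $P$ is pointwise consistent, with normalizing function asymptotic to $4\sqrt{\log t}$. As $|K(u)|\le2/|u|$, we have

$$\left|K_t-P_t-u^{-1}I_{|u|>2/t}\right|\le2tI_{|u|\le2/t}\ ,\qquad H_t\le tI_{|u|\le2/t}\ .$$

For $\varphi\in\mathcal D$, the integrals $\int_{|u|>2/t}\varphi(u)\,du/u$ are bounded in $t$. Thus $K$ satisfies (A) and (B) with $L(t)\sim4\sqrt{\log t}$. It also satisfies (C\*), because $P$ does and because the Hardy-Littlewood maximal function and the maximal Hilbert transform $\sup_{r>0}|\int_{|u|>r}g(x-u)\,du/u|$ are of weak type $(1,1)$ (Stein, 1970, Chapters I and II).

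So $K$ is pointwise consistent, although it is negative on a whole half-line. Here $\int_{-1}^1|K_t|\sim2\log t$ is of larger order than $L(t)$. The analogue of (c) with absolute values is therefore not necessary, and a criterion for signed kernels has to take cancellation into account, as (C) does.

## 9. Application in discrimination.

Let $Y$ take values in $\{0,1\}$, and decide $1$ at $x$ when $m_n(x)\ge1/2$. Given the data, the error probability of this rule exceeds the Bayes error by the $\mu$-integral of $|2m-1|$ over the set where the rule differs from the Bayes rule (Devroye, Györfi and Lugosi, 1996, Theorem 2.2). On that set, $|m-1/2|\le\min(1/2,|m_n-m|)$. The excess is thus at most $2J_n$. Every kernel satisfying (A), (B) and (C) therefore gives a rule that is strongly Bayes risk consistent whenever $X$ has a density.

## 10. Extensions.

The proof also concerns density estimation. Under (A), (B) and (C\*), Section 2 shows that $f_n(x)\to f(x)$ in probability at almost all $x$, for every density $f$. For the product kernel, the normalization is $t_n\sim2^dn\log^dn/d!$.

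Condition (C\*) is exact, but like other maximal inequalities it can be hard to check. In particular, we have not decided whether every consistent kernel in Corollary 3 satisfies it.

## 11. References.

D. Barzilai, G. Kornowski, and O. Shamir, "Beyond benign overfitting in Nadaraya-Watson interpolators," arXiv:2502.07480, 2025.

M. Belkin, A. Rakhlin, and A. B. Tsybakov, "Does data interpolation contradict statistical optimality?," *Proceedings of AISTATS*, 2019; arXiv:1806.09471.

L. Breiman, "On some limit theorems similar to the arc-sin law," *Theory of Probability and its Applications*, vol. 10, pp. 323–331, 1965.

L. Devroye, L. Györfi, and A. Krzyżak, "The Hilbert kernel regression estimate," *Journal of Multivariate Analysis*, vol. 65, pp. 209–227, 1998.

L. Devroye, L. Györfi, and G. Lugosi, *A Probabilistic Theory of Pattern Recognition*, Springer-Verlag, New York, 1996.

L. Devroye and A. Krzyżak, "An equivalence theorem for L1 convergence of the kernel regression estimate," *Journal of Statistical Planning and Inference*, vol. 23, pp. 71–82, 1989.

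L. Devroye and A. Krzyżak, "On the Hilbert kernel density estimate," *Statistics and Probability Letters*, vol. 44, pp. 299–308, 1999.

L. Devroye and A. Krzyżak, "New multivariate product density estimators," *Journal of Multivariate Analysis*, vol. 82, pp. 88–110, 2002.

B. Jessen, J. Marcinkiewicz, and A. Zygmund, "Note on the differentiability of multiple integrals," *Fundamenta Mathematicae*, vol. 25, pp. 217–234, 1935.

D. M. Mason and J. Zinn, "When does a randomly weighted self-normalized sum converge in distribution?," *Electronic Communications in Probability*, vol. 10, pp. 70–81, 2005.

C. McDiarmid, "On the method of bounded differences," in: *Surveys in Combinatorics 1989*, pp. 148–188, Cambridge University Press, Cambridge, 1989.

P. P. Mitra and C. Sire, "AI without networks," arXiv:2106.03354, first version 2021.

E. A. Nadaraya, "On estimating regression," *Theory of Probability and its Applications*, vol. 9, pp. 141–142, 1964.

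A. Radhakrishnan, M. Belkin, and C. Uhler, "Wide and deep neural networks achieve optimality for classification," arXiv:2204.14126, 2022.

B. A. Rogozin, "Relatively stable walks," *Theory of Probability and its Applications*, vol. 21, pp. 375–379, 1976.

S. Saks, "Remark on the differentiability of the Lebesgue indefinite integral," *Fundamenta Mathematicae*, vol. 22, pp. 257–261, 1934.

D. Shepard, "A two-dimensional interpolation function for irregularly-spaced data," *Proceedings of the 23rd ACM National Conference*, pp. 517–524, 1968.

E. M. Stein, "On limits of sequences of operators," *Annals of Mathematics*, vol. 74, pp. 140–170, 1961.

E. M. Stein, *Singular Integrals and Differentiability Properties of Functions*, Princeton University Press, Princeton, 1970.

Y. Wang and C. Scott, "Consistent interpolating ensembles via the manifold-Hilbert kernel," arXiv:2205.09342, 2022.

G. S. Watson, "Smooth regression analysis," *Sankhya Series A*, vol. 26, pp. 359–372, 1964.

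F. Zó, "A note on approximation of the identity," *Studia Mathematica*, vol. 55, pp. 111–122, 1976.
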